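# Eigenvalues and Eigenvectors of Non-symmetric Discrete Trigonometric Transforms of Large Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of the eight non-symmetric discrete trigonometric transforms (the DCT and DST of types 2, 3, 6 and 7) is characterized as the order $n$ tends to infinity, in both the orthonormal and the non-normalized form. After scaling, the eigenvalues accumulate on two quarter arcs of the unit circle, with a triangular density. For large $n$, outside arbitrarily narrow fixed sectors around the midpoints and endpoints of these arcs, every eigenvalue is simple and is given by an explicit scalar equation. The error is $O(n^{-3/2}\sqrt{\log n})$, while the spacing of the eigenvalues is of order $1/n$. For the orthonormal transforms, the corresponding eigenvectors are sums of two truncated linear chirps, up to a relative error $O(n^{-1/4})$.

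**Index Terms.** Discrete cosine transforms, discrete sine transforms, eigenvalues, eigenvectors, chirps.

## I. Introduction

Eight of the sixteen discrete trigonometric transforms (DTT) have symmetric matrices and eight do not. The second group contains the DCT$_{(2)}$ of image coding [2] and the DST$_{(7)}$ of video coding. It consists of the four matrices $\mathbf A$ in Table I and their transposes. Rows and columns are indexed by $k,l=0,\dots,n-1$.

**Table I. Non-symmetric, non-normalized DTT**

| Type | Transpose | $A_{kl}$ | $(\sigma,\sigma')$ | $L$ | $m$ |
|---|---|---|---|---|---|
| DCT$_{(2)}$ | DCT$_{(3)}$ | $\cos\frac{k(2l+1)\pi}{2n}$ | $(0,1)$ | $n$ | 1 |
| DST$_{(3)}$ | DST$_{(2)}$ | $\sin\frac{(2k+1)(l+1)\pi}{2n}$ | $(1,0)$ | $n$ | 1 |
| DCT$_{(6)}$ | DCT$_{(7)}$ | $\cos\frac{k(2l+1)\pi}{2n-1}$ | $(0,0)$ | $n-\frac12$ | 2 |
| DST$_{(7)}$ | DST$_{(6)}$ | $\sin\frac{(2k+1)(l+1)\pi}{2n+1}$ | $(1,1)$ | $n+\frac12$ | 0 |

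The symmetric case is well understood. The DFT has at most four distinct eigenvalues [4], and several symmetric DTT were reduced to the DFT or its offset versions in [5]–[7]. Bagheri Bardi, Daković, Yazdanpanah and Stanković [1] found the eigenvalues and multiplicities of all eight symmetric non-normalized types. They used the fact that the square of each matrix is a multiple of the identity plus a matrix of small rank. Hermite-type eigenvectors of the DFT are constructed in [8].

The non-symmetric case was studied by Cariolaro, Erseghe and Kraniauskas [9] in order to define a fractional DCT. They conjectured that the eigenvalues are distinct. We know of no earlier formula, exact or asymptotic, for these eigenvalues or their eigenvectors.

Our aim is to determine them for large $n$. We solve the problem exactly at each end of the signal. The two ends are then joined by two waves, a linear chirp and a power $t^{-1/2+i\tau}$. An eigenvalue occurs when the phases of these waves agree.

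Several tools are classical. The factorization in Section III is the standard one for a Riemann problem with a jump [10]. Phases containing $\log n$ and $\arg\Gamma(\frac12+i\tau)$ are known from prolate and Toeplitz matrices [11], [12]. Section V uses a positive commutator in the manner of [13], an uncertainty estimate as in [14], and the characteristic function of a contraction [15].

Section II states the results. Section III solves the half-line problem, Section IV constructs approximate eigenvectors, and Section V completes the proofs.

## II. Results

Put $h=\pi/L$, $a=\sigma/2$, $b=a+\frac12$, $a'=\sigma'/2$ and $b'=a'+\frac12$. Then $L=n+a+a'-\frac12$, $m=2-\sigma-\sigma'$, and
$$A_{kl}=\cos\big(h(k+a)(l+b)-\pi a\big).$$
Let $\epsilon_0=2^{(\sigma-1)/2}$ and $\epsilon_0'=2^{(\sigma'-1)/2}$, and let $\epsilon_k=\epsilon'_k=1$ for $k\ge1$. The orthonormal transform is the orthogonal matrix [3]
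$$U_{kl}=\sqrt{2/L}\;\epsilon_k\,\epsilon'_{n-1-l}\,A_{kl}.$$

For $0\le\theta<\pi/4$ define
$$\omega=\pi-4\theta,\qquad \tau=\frac1\pi\log\tan\Big(\frac\pi4+\theta\Big),\qquad \gamma=\arg\Gamma\big(\tfrac12+i\tau\big),$$
where $\gamma$ is continuous and vanishes at $\theta=0$. Let
$$\psi(\xi)=\frac1{2\pi}\int_0^\pi\Big(\frac{\sin2\theta}{2\sin\frac y2+2\cos2\theta}-\tau\Big)\log|\cos y-\cos\xi|\,dy .$$
The eigenvalues are governed by the phase
$$\boxed{\;\Phi(\theta)=\frac{L\omega^2}{2\pi}-\tau\log\frac{4L\cos^22\theta}{\pi}+\gamma+\frac\pi2+2\psi(\omega)-2\psi(0).\;}\tag{1}$$
The orthonormal weights contribute the additional phase
$$\beta(\theta)=2\arg\big(1+e^{i\alpha}\sin2\theta\big)-\alpha,\qquad \alpha=\psi(\pi)-\tau\log2-\frac\omega2 .$$

Fix $0<\delta<\pi/16$ and let $I_\delta=[\delta,\frac\pi4-\delta]$. On this interval $\Phi'=-4\omega/h+O(\log n)$ and $\beta'=O(1)$. For large $n$, each equation in Table II therefore has at most one solution $\theta_j\in I_\delta$ for each integer $j$. Consecutive solutions differ by $\pi h/(2\omega)+O(h^2\log n)$.

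**Table II. Approximate eigenvalues $\pm e^{y_j\pm i\theta_j}$**

| Matrix $\mathbf M$ | Equation for $\theta_j$ | $y_j$ |
|---|---|---|
| $\mathbf U$ | $\Phi(\theta)+m\beta(\theta)=2\pi j$ | $0$ |
| $\sqrt{2/L}\,\mathbf A$ | $\Phi(\theta)=2\pi j$ | $\dfrac{\pi m\log(1/\sin2\theta_j)}{4L(\pi-4\theta_j)}$ |

The *angle* of a complex number $\mu\ne0$ will mean the angle in $[0,\pi/2]$ between the line $\mathbb R\mu$ and the real axis.

**Theorem 1.** Let $\mathbf M$ be a matrix in Table II, of any type in Table I, or its transpose. There are constants $C$ and $n_0$, depending only on $\delta$, such that the following hold for $n\ge n_0$.

(a) For each $\theta_j\in I_\delta$ and each of the four choices of signs, exactly one eigenvalue lies within $Cn^{-3/2}\sqrt{\log n}$ of $\pm e^{y_j\pm i\theta_j}$. It is algebraically simple.

(b) Every eigenvalue with angle in $I_{2\delta}$ is one of those in (a).

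(c) No eigenvalue has angle in $[\frac\pi4+\delta,\frac\pi2]$.

Moreover, all eigenvalues have modulus at least $1$, and the largest modulus tends to $1$ as $n\to\infty$.

**Corollary.** For fixed $0<\vartheta_1<\vartheta_2<\pi/4$, the number of eigenvalues of $\mathbf M$ with argument in $[\vartheta_1,\vartheta_2]$ is
$$\frac{L}{4\pi^2}\big[(\pi-4\vartheta_1)^2-(\pi-4\vartheta_2)^2\big]+\frac{\tau(\vartheta_2)-\tau(\vartheta_1)}{2\pi}\log n+O(1).$$
The empirical eigenvalue distribution converges weakly to the measure with density $2\pi^{-2}(\pi-4|\theta|)$ on each of the two arcs $\pm e^{i\theta}$, $|\theta|\le\pi/4$.

**Theorem 2.** Let $\mathbf M$ be a matrix in Table II, let $\theta_j\in I_\delta$, and let $\varsigma=\pm1$. Put
$$\omega_j=\pi-4\theta_j,\quad \hat\omega=\omega_j+4iy_j,\quad g(t)=e^{i(\hat\omega t-ht^2/2)},\quad t_k=k+a+\tfrac14,$$
and define
$$z_k=(-1)^kg(t_k)\,\mathbb 1[ht_k\le\omega_j]+\varsigma\,\frac{e^{i\hat\omega^2/(2h)}}{g(L-t_k)}\,\mathbb 1[h(L-t_k)\le\omega_j].$$
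For large $n$, the eigenvalue near $\varsigma e^{y_j+i\theta_j}$ has an eigenvector $v$ with $\|v-z\|\le Cn^{-1/4}\|z\|$, where $C$ depends only on $\delta$.

Complex conjugation gives the eigenvectors for the other two choices of signs. The matrices $\mathbf U$ and $\mathbf U^T$ have the same eigenvectors, so all eight orthonormal types are covered.

The contrast with [1] is sharp. A symmetric DTT has at most six distinct eigenvalues, and for three non-normalized types some of them are asymptotically $\sqrt2$ times larger than the rest. Here all but $o(n)$ eigenvalues are simple, and all moduli are asymptotically equal.

## III. The Half-Line Problem

Throughout, a prime means that $\sigma$ and $\sigma'$ are exchanged. The matrix $\mathbf M$ is similar to $\mathbf{WU}$, where $\mathbf W=\operatorname{diag}(w,1,\dots,1,w')$. In the orthonormal case $w=w'=1$. In the non-normalized case $w=1/\epsilon_0$ and $w'=1/\epsilon'_0$, and the similarity rescales only the last coordinate.

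### A. Splitting of the transformation matrix

Let $c_+=\sin$, $c_-=\cos$, $t_l=l+a+\frac14$ and $t_l^\pm=t_l\pm\frac14$. Let $\mathbf J$ reverse the coordinates, and put
$$\mathbf D=\operatorname{diag}((-1)^l),\qquad \mathbf E_+=\operatorname{diag}(\epsilon'_{n-1-l}),\qquad \mathbf E_-=\operatorname{diag}(\epsilon_l).$$
Define
$$(\mathbf T_\pm p)_j=\sqrt{2h/\pi}\sum_{l=0}^{n-1}(\mathbf E_\pm)_{ll}^2\,p_l\,c_\pm\big(h\,t_j'^\pm t_l^\pm\big).$$
Substitution in $A_{kl}$ gives
$$A_{n-1-j,l}=(-1)^l\sin\big(h(j+b')(l+b)\big),\qquad A_{l,n-1-j}=(-1)^l\cos\big(h(j+a')(l+a)\big).$$
Hence
$$\mathbf U=\mathbf J\mathbf E_+'\mathbf T_+\mathbf E_+^{-1}\mathbf D,\qquad \mathbf U^T=\mathbf J\mathbf E_-'\mathbf T_-\mathbf E_-^{-1}\mathbf D.\tag{2}$$
Orthogonality of $\mathbf U$ implies that $\mathbf T_\pm^{-1}=\mathbf T'_\pm$ and that these matrices have bounded norms.

The half-line versions of $\mathbf T_\pm$ are the Abel sums
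$$\mathcal F_+p(\xi)=\sqrt{\tfrac2\pi}\sum_{l\ge0}p_l\sin\xi(l+b),\qquad \mathcal F_-p(\xi)=\sqrt{\tfrac2\pi}\sum_{l\ge0}\epsilon_l^2p_l\cos\xi(l+a).$$
Let $\theta$ be real and $\lambda=e^{i\theta}$. A *pair* $P$ consists of two sequences $P^\pm$ with
$$\lambda^{-1}\mathcal F_+P^+=\lambda\,\mathcal F_-P^-\quad\text{a.e. on }(0,\pi).\tag{3}$$
A *primed pair* $P'$ is the complex conjugate of a pair for $\sigma'$. A sequence is *regular* if it is $O((1+l)^{-3/2})$.

### B. Construction of pairs

Let $0\le\theta<\pi/4$ and $s=\frac12+i\tau$. Consider
$$\ell(\xi)=\log\frac{\sin\frac{\xi+\omega}4}{\cos\frac{\xi-\omega}4}+\tau(\pi-\xi),\qquad 0\le\xi\le2\pi .$$
This function satisfies $\ell(0)=0$ and $\ell(2\pi-\xi)=-\ell(\xi)$. Its periodic extension is odd, $C^1$ and piecewise smooth. Thus $\ell=\sum b_k\sin k\xi$ with $b_k=O(k^{-3})$, and the same bound holds for $\partial_\theta b_k$.

The bracket in the definition of $\psi$ is the derivative of $\ell$. Since
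$$\log|\cos y-\cos\xi|=-\log2-2\sum_{k\ge1}k^{-1}\cos ky\cos k\xi,$$
we get $\psi(\xi)=-\frac12\sum b_k\cos k\xi$. In particular, $\psi$ is $C^1$ in $(\theta,\xi)$.

For $|\zeta|\le1$, $\zeta\ne1$, put
$$V_0(\zeta)=\exp\Big(-\frac i2\sum_{k\ge1}b_k\zeta^k\Big),\qquad V(\zeta)=(1-\zeta)^{-i\tau}V_0(\zeta).$$
On the unit circle $\log V_0=\ell/2+i\psi$. Therefore, for $0<\xi<2\pi$,
$$\frac{V(e^{i\xi})}{V(e^{-i\xi})}=|V(e^{i\xi})|^2=\frac{\sin\frac{\xi+\omega}4}{\cos\frac{\xi-\omega}4},\qquad \arg V(e^{i\xi})=\psi(\xi)-\tau\log\big(2\sin\tfrac\xi2\big).\tag{4}$$

For a Laurent series $Q(\zeta)=\sum Q_l\zeta^l$ we have
$$\sum_lQ_l\big[\lambda^{-1}\sin\xi(l+b)-\lambda\cos\xi(l+a)\big]=\Lambda(\xi)Q(e^{i\xi})+(-1)^\sigma\Lambda(2\pi-\xi)Q(e^{-i\xi}),\tag{5}$$
where $\Lambda(\xi)=-e^{i\pi/4}e^{i\xi(a+1/4)}\cos\frac{\xi+\omega}4$. For $\theta\in I_\delta$, take
$$G(\zeta)=\frac{(1-\zeta)^{-1/2}V(\zeta)}{1-e^{i\omega}\zeta},\qquad Q(\zeta)=G(\zeta)\,q(\zeta)\Big(\frac\zeta{1+\zeta}\Big)^{1-\sigma},\tag{6}$$
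where $q$ is a monic polynomial in $\zeta+\zeta^{-1}$.

When $\sigma=1$, the product $\Lambda(\xi)G(e^{i\xi})$ is a constant multiple of
$$(\sin\tfrac\xi2)^{-1/2}\,V(e^{i\xi})\big/\sin\tfrac{\xi+\omega}4 .$$
By (4), this is invariant under $\xi\mapsto2\pi-\xi$. When $\sigma=0$, the product $\Lambda Q$ has the further factor $1/(2\cos\frac\xi2)$, which changes sign under this map. In both cases (5) vanishes.

We obtain a pair by folding the negative indices back. For $\sigma=1$, put
$$P^+_l=Q_l-Q_{-2-l},\qquad P_l^-=Q_l+Q_{-1-l}.$$
For $\sigma=0$, first remove the pole at $-1$ by writing $Q=Q^\circ+\varrho/(1+\zeta)$, with $\varrho=-G(-1)q(-1)$. We have $\sum(-1)^l\sin\xi(l+\frac12)=0$ and $\sum(-1)^l\cos\xi l=\frac12$. So we may put
$$P_l^+=Q^\circ_l-Q^\circ_{-1-l},\qquad P_l^-=Q_l^\circ+Q^\circ_{-l}+\varrho\,\mathbb 1[l=0].$$

If $q=\zeta+\zeta^{-1}-x$, then $P_l^+=P^-_l$ for $l\ge1$, and
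$$(P_0^+,P_0^-)=\begin{cases}(Q_0,\;Q_0+1),\quad Q_0=\frac{dG}{d\zeta}(0)-x,&\sigma=1,\\[2pt](1-\varrho,\;2-\varrho),\quad\varrho=(2+x)G(-1),&\sigma=0.\end{cases}\tag{7}$$
If $q$ has degree two in $\zeta+\zeta^{-1}$, then
$$P_1^--P_1^+=1,\qquad P_l^+=P_l^-\quad(l\ge2).\tag{8}$$

### C. Behavior at infinity

Write $Q=(1-\zeta)^{-s}V_0R$. The function $R$ is rational, and its nonzero poles $\zeta_\nu\ne1$ are simple and lie on the unit circle. We claim that
$$Q_l=\frac{V_0(1)R(1)}{\Gamma(s)}\,l^{s-1}+\sum_\nu C_\nu\zeta_\nu^{-l}+O(l^{-3/2}),\qquad C_\nu=\lim_{\zeta\to\zeta_\nu}(1-\zeta/\zeta_\nu)Q(\zeta).\tag{9}$$

The coefficients of $V_0$ are $O(l^{-3})$, because such sequences form a Banach algebra under convolution. Hence those of $(1-\zeta)^{k-s}V_0$ are $O(l^{-k-1/2})$ for $k=1,2$. For $k=0$ they are $V_0(1)l^{s-1}/\Gamma(s)+O(l^{-3/2})$, since $(V_0-V_0(1))/(1-\zeta)$ has coefficients $O(l^{-2})$.

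Now write $R$ as the sum of $R(1)$, a Laurent polynomial times $1-\zeta$, and multiples of $(1-\zeta)^2/(1-\zeta/\zeta_\nu)$. Dividing a series with coefficients $O(l^{-5/2})$ by $1-\zeta/\zeta_\nu$ gives a multiple of $\zeta_\nu^{-l}$ plus $O(l^{-3/2})$. This proves (9).

Choose
$$q_1=\zeta+\zeta^{-1}-2,\qquad q_2=\zeta+\zeta^{-1}-2\cos\omega,\qquad q_3=q_1q_2 .$$
The factor $q_1$ removes the power term from (9), and $q_2$ removes the pole at $e^{-i\omega}$. Dividing the first two pairs by constants $N_1$ and $N_2$, we obtain pairs with
$$P^\pm_{(1),l}=e^{i\omega t_l}+O(l^{-3/2}),\qquad P^\pm_{(2),l}=l^{s-1}+O(l^{-3/2}),\qquad P^\pm_{(3),l}=O(l^{-3/2}).\tag{10}$$
For $\sigma=1$, formula (9) gives
$$\frac{N_1}{N_2}=-e^{-3i\omega/4}(1-e^{-i\omega})^{-1/2}(1-e^{i\omega})\,\Gamma(s)\frac{V(e^{-i\omega})}{V_0(1)}=Ne^{i\Upsilon},$$
where $N>0$ and, by (4),
$$\Upsilon=\frac\pi4+\gamma+\psi(\omega)-\psi(0)-\tau\log(2\cos2\theta).$$
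For $\sigma=0$, the ratio $N_1/N_2$ is the same number divided by $\sin2\theta$. Note that (1) reads
$$\Phi=\frac{\omega^2}{2h}+\tau\log h-\gamma+2\Upsilon .\tag{11}$$

### D. Boundary constants

By (7), the vectors $(P^+_{(i),0},P^-_{(i),0})$, $i=1,2$, are linearly independent. Define
$$\kappa_i=w\epsilon_0P^-_{(i),0}-P^+_{(i),0},\qquad \kappa'_i=w'P'^+_{(i),0}-\epsilon'_0P'^-_{(i),0}.$$

**Lemma 1.** For $\theta\in I_\delta$, the numbers $\kappa_1,\kappa_2,\kappa'_1,\kappa'_2$ are nonzero, and
$$\frac{\kappa_1\kappa_2'}{\kappa_2\kappa_1'}=e^{-2i\Upsilon}\cdot\begin{cases}e^{-im\beta}&\text{in the orthonormal case},\\ (\sin2\theta)^m&\text{in the non-normalized case.}\end{cases}$$

*Proof.* If $\sigma=1$, then $N_i\kappa_i=1$, so $\kappa_1/\kappa_2=e^{-i\Upsilon}/N$. Likewise, if $\sigma'=1$, then $\kappa_2'/\kappa_1'=Ne^{-i\Upsilon}$.

Let $\sigma=0$. By (4), $G(-1)=e^{i\alpha}/(2\sqrt2\sin2\theta)$. The two values of $\varrho$ are therefore
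$$\varrho_1=\sqrt2\,e^{i\alpha}/\sin2\theta,\qquad\varrho_2=\sqrt2\,e^{i\alpha}\sin2\theta .$$
For $w=1$, (7) gives $N_i\kappa_i=(\sqrt2-1)(1+\varrho_i/\sqrt2)\ne0$. The ratio $\kappa_1/\kappa_2$ then acquires the factor
$$\frac{\sin2\theta+e^{i\alpha}}{1+e^{i\alpha}\sin2\theta}=e^{-i\beta}.$$
For $w=\sqrt2$ we have $N_i\kappa_i=1$, and the factor is $\sin2\theta$.

Let $\sigma'=0$. For $w'=1$, the number $\kappa_i'$ is minus the conjugate of the corresponding $\kappa_i$. Thus $\kappa_2'/\kappa_1'$ acquires the factor $e^{-i\beta}$. For $w'=\sqrt2$, we have $N_i\overline{\kappa'_i}=-\varrho_i/\sqrt2$, and the factor is $\sin2\theta$. ∎

### E. Angles larger than $\pi/4$

**Lemma 2.** For $\frac\pi4+\delta\le\theta\le\frac\pi2$ there are two regular pairs $P_{(0)}$ and $P_{(3)}$ with the following properties. The second satisfies (8). The first satisfies $P^+_l=P^-_l$ for $l\ge1$, and for $w\in\{1,1/\epsilon_0\}$ the numbers
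$$\epsilon_0P^-_0-wP_0^+,\qquad P_0^+-w\epsilon_0P_0^-$$
are bounded away from zero.

*Proof.* Let $V$ be the function of Section III-B for the angle $\theta^*=\frac\pi2-\theta$. Passing from $\theta$ to $\theta^*$ changes the sign of $\omega=\pi-4\theta$. In (6), use $G=(1-\zeta)^{-3/2}V$. By (4), the expression (5) again vanishes. The polynomials $q_1$ and $q_1^2$ give regular pairs by (9), and (7) and (8) still hold.

For $\sigma=1$, the two numbers are $\pm1$. For $\sigma=0$ we have $\varrho=\sqrt2\,V(-1)$ and $|V(-1)|=1$. The numbers are then $V(-1)$ and $-1$ if $w=\sqrt2$, and $\pm(\sqrt2-1)(1+V(-1))$ if $w=1$. Schwarz's formula gives
$$-\arg V(-1)=\frac1{2\pi}\int_0^\pi\log\frac{1+\tan\theta^*\tan\frac y4}{1-\tan\theta^*\tan\frac y4}\;\cot\frac y2\,dy .$$
The logarithm lies between $0$ and $\tan\frac y2$. Hence $|\arg V(-1)|\le\frac12$. ∎

All the bounds in this section are uniform for $\theta$ in the stated compact intervals.

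## IV. Approximate Eigenvectors

Fix $K\ge1$ and $\theta_0\in I_\delta$. From now on $\theta$ is complex and lies in the disc
$$\mathbb D=\{|\theta-\theta_0|\le Kh\}.$$
We write $\lambda=e^{i\theta}$ and $\omega=\pi-4\theta$, with values $\lambda_0$ and $\omega_0$ at $\theta_0$. The pairs and the numbers $\tau,\gamma,s,\kappa_i,\kappa_i'$ are always taken at $\theta_0$. Constants may depend on $\delta$ and $K$. Put
$$\eta=h\sqrt{\log n},\qquad \Omega_1=e^{i\omega^2/(2h)},\qquad\Omega_2=h^{-i\tau}e^{i\gamma}.$$
Both $|\Omega_i|$ are bounded above and below. We write $x\approx y$ if $\|x-y\|=O(\eta)$. A sequence used as a vector is cut to its first $n$ terms.

Vectors $p^\pm,p'^\pm\in\mathbb C^n$ *realize* a pair $P$ and a primed pair $P'$ if:

- (R1) $\mathbf T_\pm p^\pm\approx\lambda^{\pm1}p'^\pm$.
- (R2) $p^+-p^-\approx P^+-P^-$ and $p'^+-p'^-\approx P'^+-P'^-$.
- (R3) The numbers $p^\pm_0-P_0^\pm$, $p_0'^\pm-P_0'^\pm$, $p^\pm_{n-1}$ and $p'^\pm_{n-1}$ are $O(\sqrt h)$.

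We treat the three cases of (10) in reverse order. In the last two we use a smooth function $\chi$ on $\mathbb R$ with
$$\chi(x)=1\ \ (x\le\omega_0/3),\qquad\chi(x)+\chi(\omega_0-x)=1 .$$
It is taken to be a fixed function of $x/\omega_0$.

### A. Regular case

For a function $\varphi$ on $[0,\pi]$, let $S\varphi=(\sqrt h\,\varphi(ht'_j))_{j=0}^{n-1}$.

**Lemma 3.** If $r$ is regular, then $\mathbf T_\pm r\approx S\mathcal F_\pm r$. If $r'$ is regular, then $\mathbf T_\pm S'\mathcal F'_\pm r'\approx r'$.

*Proof.* Consider a matrix $(\sqrt h\,e^{\pm ih(j+d)(l+d')})$ in which $j$ and $l$ each run over $n$ consecutive integers. Up to unimodular row and column factors, it is part of a scaled $2L$-point DFT matrix. Its norm is thus at most $\sqrt{2\pi}$.

Split the terms with $l\ge n$ into blocks of length $n$. They contribute $O(\sum_{\nu\ge1}\sqrt n\,(\nu n)^{-3/2})=O(h)$ to the norm. The weight at $l=n-1$ contributes $O(n^{-3/2})$.

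Moving the sample points by $h/4$ changes the coefficients of the exponentials by $O(h(1+l)|r_l|)$. Over $l<n$, this has norm $O(\eta)$. The first statement follows. The second is its primed version multiplied by $\mathbf T_\pm$. ∎

If $P$ is a regular pair and $\varphi$ is the common value in (3), then $p^\pm=P^\pm$ and $p'^\pm=S\varphi$ realize $(P,0)$. Symmetrically, $(0,P')$ can be realized for a regular primed pair. These vectors have norm $O(1)$. This construction also applies to the pairs of Lemma 2.

### B. Power case

Let $\mathcal C_\pm f(t)=\sqrt{2/\pi}\int_0^\infty f(\xi)c_\pm(t\xi)\,d\xi$. We use the classical formula
$$\int_0^\infty\xi^{-s}c_\pm(t\xi)\,d\xi=\Gamma(1-s)\,c_\pm\big(\tfrac\pi2(1-s)\big)\,t^{s-1}.$$
Since $\tanh\frac{\pi\tau}2=\tan\theta_0$ and $|\Gamma(s)|^2=\pi/\cosh\pi\tau$, it gives
$$\mathcal C_\pm[\xi^{-s}]=\lambda_0^{\mp1}e^{-i\gamma}t^{s-1}.\tag{12}$$
Let $k_\pm=\mathcal C_\pm[\xi^{-s}\chi]$. Integration by parts shows that $k_\pm$ differs from (12) by $O(t^{-2})$ as $t\to\infty$. Put
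$$u_l^\pm=\lambda_0^{\pm1}e^{i\gamma}k_\pm(t_l^\pm),\qquad u_j'^\pm=\lambda_0^{\mp1}e^{-i\gamma}\,\overline{k_\pm(t_j'^\pm)} .$$
Fourier inversion on $(0,\pi)$ gives $\lambda_0^{\mp1}\mathcal F_\pm u^\pm=e^{i\gamma}\xi^{-s}\chi(\xi)$. So $u$ is a pair and $u'$ is a primed pair. By (10), the differences $r=P_{(2)}-u$ and $r'=P'_{(2)}-u'$ are regular.

We claim that
$$\mathbf T_\pm\big[\chi(ht^\pm)u^\pm\big]\approx\lambda_0^{\pm1}\Omega_2\,\chi(ht'^\pm)u'^\pm .\tag{13}$$
Extend $\chi|_{[0,\infty)}$ evenly. Extend $\xi^{-s}$ and $k_\pm$ as odd functions for the sign $+$ and as even functions for the sign $-$. Under $\mathcal C_\pm$, multiplication by $\chi(ht)$ becomes convolution with $\rho_h(\xi)=h^{-1}\rho(\xi/h)$, where $\rho$ is a Schwartz function.

By Poisson summation, $\mathcal F_\pm[\chi(ht^\pm)k_\pm(t^\pm)](\xi)$ is a signed sum of the values of $(\xi^{-s}\chi)*\rho_h$ at the points $\xi+2\pi\nu$. Let $0\le\xi\le\pi$. The terms with $\nu\ne0$ total $O(h)$, because $\chi$ vanishes beyond $2\pi/3$.

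In the term $\nu=0$, the factor $\chi$ can be taken out of the convolution with uniform error $O(h)$. Indeed, $\chi$ is Lipschitz and is constant near the singularity. Finally, by (12),
$$\xi^{-s}*\rho_h=\lambda_0^{\mp1}e^{-i\gamma}\,\mathcal C_\pm[\chi(ht)t^{s-1}]=\lambda_0^{\mp1}e^{-i\gamma}h^{-s}\,\overline{k_\pm(\xi/h)} .$$
Evaluating at $\xi=ht_j'^\pm$ and multiplying by $\sqrt h\,\lambda_0^{\pm1}e^{i\gamma}$ proves (13).

Let $\varphi=\lambda_0^{\mp1}\mathcal F_\pm r^\pm$ and $\varphi'=\lambda_0^{\pm1}\mathcal F'_\pm r'^\pm$. Neither depends on the sign. Define
$$p^\pm=\chi(ht^\pm)u^\pm+r^\pm+\Omega_2S'\varphi',\qquad p'^\pm=\Omega_2\big(\chi(ht'^\pm)u'^\pm+r'^\pm\big)+S\varphi .$$
These vectors have norm $O(\sqrt{\log n})$. Lemma 3 and (13) give (R1) with $\lambda_0$, and hence also with $\lambda$.

We have $\chi(ht^\pm)u^\pm+r^\pm\approx\chi(ht)P_{(2)}^\pm$, and similarly for the primed sequences. This gives (R2). Property (R3) holds because $\varphi$ and $\varphi'$ are bounded. Thus $(P_{(2)},\Omega_2P'_{(2)})$ is realized.

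### C. Chirp case

Let $g(t)=e^{i(\omega t-ht^2/2)}$, and put
$$f_l^\pm=\chi\big(h(t_l\pm\tfrac18)\big)g(t_l),\qquad f_j'^\pm=\chi\big(h(t'_j\pm\tfrac18)\big)/g(t'_j).$$
Choose a smooth step $H$ with $H=0$ on $(-\infty,-\frac14]$, $H(0)=\frac12$, and $H=1$ on $[\frac14,\infty)$. Denote its derivative by $\dot H$. With $\xi=ht_j'^\pm\in[0,\pi]$, we have
$$(\mathbf T_\pm f^\pm)_j=\sqrt{2h/\pi}\sum_{t\in\mathbb Z+t_0^\pm}H(t)\,\chi\big(h(t\mp\tfrac18)\big)\,g(t\mp\tfrac14)\,c_\pm(\xi t).$$
Write $c_\pm(x)=\operatorname{Re}(e^{i\pi/4\pm i\pi/4}e^{-ix})$ and apply Poisson summation. This produces Fourier integrals at the frequencies $y=\xi+2\pi\nu$ and $y=-\xi+2\pi\nu$.

We call the integral at $y=\xi$ *principal*. Since
$$g(t\mp\tfrac14)=g(t)\,e^{\mp i\omega/4\pm iht/4-ih/32},\qquad \theta+\frac\omega4=\frac\pi4,$$
its contribution to $\lambda^{\mp1}(\mathbf T_\pm f^\pm)_j$ is exactly
$$I_j^\pm=\sqrt{\frac h{2\pi}}\,e^{i\pi/4-ih/32}\int H(t)\,\chi\big(h(t\mp\tfrac18)\big)\,g(t)\,e^{-iht_j't}\,dt .$$
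The sign now appears only in the cutoff.

All other frequencies $y$ lie outside $(0,\pi)$. On the support of the integrand, the local frequency $\omega_0-ht$ stays in a compact subinterval of $(0,\pi)$. Apart from $H$ and the phase $(\omega_0-y)t-ht^2/2$, the integrand is a function of $ht$ with bounded derivatives. Two integrations by parts show that each of these integrals equals
$$\frac{e^{\mp i\omega_0/4}}{i(y-\omega_0)}\int\dot H(t)e^{i(\omega_0-y)t}\,dt+O\Big(\frac h{1+y^2}\Big).\tag{14}$$
Summing them gives
$$\lambda^{\mp1}(\mathbf T_\pm f^\pm)_j=I_j^\pm+\sqrt h\,e_\pm(ht'_j)+O(h^{3/2}),\tag{15}$$
where $e_\pm$ is smooth on $[0,\pi]$ and independent of $n$.

Apply the same Poisson formula to the damped sequence $e^{i(\omega_0+i\varepsilon_1)t_l}$ and let $\varepsilon_1\downarrow0$. Every integral tends to the main term of (14), and the principal contribution is again the same for both signs. Hence
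$$e_+-e_-=\lambda_0^{-1}\mathcal F_+[e^{i\omega_0t}]-\lambda_0\mathcal F_-[e^{i\omega_0t}]\quad\text{a.e.}$$
The sequences $r_l^\pm=P^\pm_{(1),l}-e^{i\omega_0t_l}$ are regular. By (3) and continuity,
$$e_++\lambda_0^{-1}\mathcal F_+r^+=e_-+\lambda_0\mathcal F_-r^- .\tag{16}$$

To evaluate $I_j^\pm$, substitute $x=ht$ and put $x_0=\omega_0-ht'_j$. We use the stationary phase formula
$$\frac{e^{i\pi/4}}{\sqrt{2\pi h}}\int B(x)e^{-i(x-x_0)^2/(2h)}dx=B(x_0)+O(h\|B\|_{C^4}),$$
for smooth $B$ supported in a fixed interval. In $I^+_j-I^-_j$, the amplitude is $O(h)$ in $C^4$ and is supported where $H=1$. Using $\chi(\omega_0-x)=1-\chi(x)$, we obtain
$$I_j^+-I_j^-=-\Omega_1(f_j'^+-f_j'^-)+O(h^2).\tag{17}$$

For the individual integrals, replacing $H$ by a sharp step costs $O(\sqrt h)$. Over $x\ge0$, the stationary phase formula has main term $B(x_0)\mathbb 1[x_0\ge0]$ and error $O(\min\{1,\sqrt h/|x_0|\})$. To see this, subtract $B(x_0)$, integrate the remainder by parts, and estimate the tail of the Fresnel integral. Therefore
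$$I_j^\pm=\frac{\Omega_1}{g(t_j')}\big(1-\chi(ht'_j)\big)\mathbb 1[ht_j'\le\omega_0]+O\Big(\min\Big\{1,\frac{\sqrt h}{|\omega_0-ht'_j|}\Big\}\Big).\tag{18}$$

Set $r_j'^\pm=P'^\pm_{(1),j}-e^{-i\omega_0t'_j}$, $\hat p^\pm=f^\pm+r^\pm$ and $\hat p'^\pm=f'^\pm+r'^\pm$. Lemma 3 and (15)–(17) give
$$\lambda^{-1}\mathbf T_+\hat p^+-\lambda\mathbf T_-\hat p^-\approx-\Omega_1(f'^+-f'^-).$$
Apply this at $\bar\theta$ with $\sigma$ and $\sigma'$ exchanged, and take complex conjugates:
$$\lambda\mathbf T'_+\hat p'^+-\lambda^{-1}\mathbf T'_-\hat p'^-\approx-\Omega_1^{-1}(f^+-f^-).$$
Now define
$$p^\pm=\hat p^\pm+\Omega_1\lambda^{\pm1}\mathbf T'_\pm\hat p'^\pm,\qquad p'^\pm=\Omega_1\hat p'^\pm+\lambda^{\mp1}\mathbf T_\pm\hat p^\pm .$$
Property (R1) holds exactly. The two preceding relations give (R2), and (15) and (18) give (R3). Thus $(P_{(1)},\Omega_1P'_{(1)})$ is realized by vectors that are holomorphic in $\theta$.

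The error in (18) has norm $O(n^{1/4})$. Hence, up to vectors of norm $O(n^{1/4})$,
$$p_l^\pm=g(t_l)\,\mathbb 1[ht_l\le\omega_0],\qquad p_j'^\pm=\Omega_1\,g(t'_j)^{-1}\,\mathbb 1[ht'_j\le\omega_0].\tag{19}$$

### D. Return to the matrix $\mathbf U$

Fix $\varsigma=\pm1$ and put $\mu=\varsigma e^{i\theta}$. For $v\in\mathbb C^n$, write
$$\tilde v=\mu^{-1}\mathbf Uv,\qquad \partial v=(v_0,\tilde v_0,v_{n-1},\tilde v_{n-1}).$$
The coordinates $1,\dots,n-2$ are called *interior*.

Given a realization of $(P,P')$, let $x=\mathbf{DE}_+p^++\varsigma\mathbf{JE}'_-p'^-$. By (2) and (R1),
$$\tilde x\approx\mathbf{DE}_-p^-+\varsigma\mathbf{JE}_+'p'^+ .$$
By (R2) and (R3), we have on the interior coordinates
$$\tilde x-x\approx\mathbf D(P^--P^+)+\varsigma\mathbf J(P'^+-P'^-),\tag{20}$$
and at the boundary
$$\partial x=\big(P_0^+,\ \epsilon_0P_0^-,\ \varsigma\epsilon_0'P_0'^-,\ \varsigma P_0'^+\big)+O(\sqrt h).\tag{21}$$

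Let $x^{(1)}(\theta)$ and $x^{(2)}(\theta)$ be the vectors from the chirp and power cases. Let $d_1(\theta)$ and $d_2(\theta)$ be the corresponding main terms in (21). For these two vectors, the right side of (20) vanishes in the interior.

By Section III-D, the left halves of $d_1,d_2$ are uniformly linearly independent, and so are their right halves. The left halves do not depend on $\theta\in\mathbb D$.

## V. Proofs for the Eigenvalues and Eigenvectors

Let $\mathcal N(\theta)$ be the space of vectors $v$ with $\tilde v=v$ on the interior. Its dimension is at least two. The equation $\mathbf{WU}v=\mu v$ means that
$$v\in\mathcal N(\theta),\qquad w\tilde v_0=v_0,\qquad w'\tilde v_{n-1}=v_{n-1}.$$
Since $\|v\|=|\mu|\|\tilde v\|$, every $v\in\mathcal N(\theta)$ with $|\operatorname{Im}\theta|\le\frac14$ satisfies
$$|\operatorname{Im}\theta|\,\|v\|^2\le C|\partial v|^2.\tag{22}$$

### A. Boundary values control a solution

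**Lemma 4.** If $v\in\mathcal N(\theta)$, $|\operatorname{Im}\theta|\le\frac14$ and $n$ is large, then
$$h^{3/2}\|v\|^2\le C|\partial v|\big(|\partial v|+|v_1|+|v_{n-2}|\big).$$

*Proof.* Let $\mathbf X_d=\operatorname{diag}(2\cos h(k+d))$. The rows and columns of a DTT are eigenvectors of second-difference matrices [3]. Thus
$$\mathbf{UB}_b=\mathbf X_a\mathbf U,\qquad \mathbf B_a\mathbf U=\mathbf{UX}_b,$$
where $\mathbf B_a$ and $\mathbf B_b$ are bounded symmetric tridiagonal matrices that agree outside their first and last rows and columns. It follows that
$$\langle(\mathbf B_b+\mathbf X_b)v,v\rangle=|\mu|^2\langle(\mathbf B_a+\mathbf X_a)\tilde v,\tilde v\rangle .$$
On the right, replace $|\mu|^2$ by $1$ using (22). Then replace $\tilde v$ by $v$ and $\mathbf B_a$ by $\mathbf B_b$. We get
$$4\sin\frac h4\sum_k\sin(ht_k)|v_k|^2=\langle(\mathbf X_a-\mathbf X_b)v,v\rangle\le C|\partial v|\big(|\partial v|+|v_1|+|v_{n-2}|\big).$$

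Let $\Pi$ project onto the first and last $\lfloor\sqrt L/8\rfloor$ coordinates. All $ht_k$ lie in $(0,\pi)$, so the left side is at least $ch^{3/2}\|v-\Pi v\|^2$.

The entries of $\mathbf U$ have modulus at most $\sqrt{2/L}$, so $\|\Pi\mathbf U\Pi\|\le\frac12$. Since $|\mu|\ge\frac34$,
$$\tfrac34\|\Pi v\|-C|\partial v|\le\|\Pi\mathbf Uv\|\le\tfrac12\|\Pi v\|+\|v-\Pi v\|.$$
Thus $\|v\|\le C(\|v-\Pi v\|+|\partial v|)$, and the lemma follows. ∎

Let $\theta\in\mathbb D$. If $v$ is taken at $\theta$ and $x$ at $\bar\theta$, orthogonality of $\mathbf U$ gives
$$\langle\tilde v,\tilde x\rangle=\langle v,x\rangle .\tag{23}$$
Take $v\in\mathcal N(\theta)$, and let $x$ come from $(P_{(3)},0)$ or $(0,P'_{(3)})$. By (8), (20) and (23),
$$|v_1|+|v_{n-2}|\le C(|\partial v|+\eta\|v\|).$$
Since $\eta=o(h^{3/4})$, Lemma 4 yields
$$\|v\|\le Ch^{-3/4}|\partial v|.\tag{24}$$

### B. Description of all solutions

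Put $\varepsilon=\sqrt{h\log n}$.

**Lemma 5.** Let $n$ be large, $\theta\in\mathbb D$ and $c\in\mathbb C^2$. There is exactly one $v\in\mathcal N(\theta)$ for which $(v_0,\tilde v_0)$ is the left half of $c_1d_1+c_2d_2$. It is holomorphic in $\theta$, and
$$\partial v=c_1d_1+c_2d_2+O(\varepsilon|c|),\qquad\|v-c_1x^{(1)}-c_2x^{(2)}\|\le C|c|\sqrt{\log n}.$$

*Proof.* We begin on the disc of radius $(K+2)h$ and shrink it twice by $h$. Let $[\cdot,\cdot]$ be the Hermitian form on $\mathbb C^4$ with matrix $\operatorname{diag}(-1,1,-1,1)$. From (20), (21) and (23), for $v\in\mathcal N(\theta)$ and $i,j\in\{1,2\}$,
$$[\partial v,d_j(\bar\theta)]=O(\eta\|v\|+\sqrt h\,|\partial v|),\qquad[d_i(\theta),d_j(\bar\theta)]=O(\varepsilon).$$
The second estimate uses $\|x^{(i)}\|=O(\sqrt n)$.

Given $v\in\mathcal N(\theta)$, choose $c$ so that $e=\partial v-c_1d_1-c_2d_2$ has zero left half. The right halves of the $d_j(\bar\theta)$ are uniformly independent. Hence
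$$|e|\le C(\eta\|v\|+\varepsilon|\partial v|).\tag{25}$$
By (24), $|e|=o(|\partial v|)$, and therefore $|\partial v|\le C|c|$. Using (24) again, we see that $v\mapsto c$ is injective. It is bijective because $\dim\mathcal N(\theta)\ge2$. So $v$ solves a nonsingular linear system with holomorphic coefficients, and is holomorphic.

By (22), $\|v\|\le C|c||\operatorname{Im}\theta|^{-1/2}$. The function $\log\|v\|$ is subharmonic. The mean of $\log|\operatorname{Im}\theta|$ over any circle of radius $h$ is at least $\log(h/2)$. Hence $\|v\|\le Ch^{-1/2}|c|$ on the next smaller disc. Now (25) gives the first assertion.

Let $|c|=1$ and $u=v-c_1x^{(1)}-c_2x^{(2)}$. Then $|\partial u|=O(\varepsilon)$, and $\tilde u-u$ has norm $O(\eta)$ on the interior. From $\|u\|=|\mu|\|\tilde u\|$ we get
$$|\operatorname{Im}\theta|\,\|u\|^2\le C(\varepsilon^2+\eta\|u\|).$$
As $|\operatorname{Im}\theta|=O(h)$, this implies $\|u\|\le C\eta/|\operatorname{Im}\theta|$. The same averaging gives $\|u\|\le C\eta/h$. ∎

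### C. Eigenvalues near the unit circle

Choose $c=(\kappa_2,-\kappa_1)$ in Lemma 5. Then $w\tilde v_0=v_0$, and $\tilde v_0$ is a nonzero constant. Put
$$F(\theta)=w'\tilde v_{n-1}-v_{n-1}.$$
The interior equations, together with the functionals $w\tilde v_0-v_0$ and $\tilde v_0$, form an invertible system. Replace its last functional by $w'\tilde v_{n-1}-v_{n-1}$. Up to their order and factors of $\mu$, the resulting rows are those of $\mathbf{WU}-\mu\mathbf I$.

By Cramer's rule, $\det(\mathbf{WU}-\mu\mathbf I)$ is $F$ times a nonvanishing holomorphic function. So the zeros of $F$ give the eigenvalues, with their algebraic multiplicities. By Lemma 5,
$$F=\varsigma\kappa_1\kappa_2'\Omega_2\Big(\frac{\Omega_1\kappa_2\kappa_1'}{\Omega_2\kappa_1\kappa_2'}-1\Big)+O(\varepsilon).$$

Center the disc at $\theta_0=\theta_j$, and put $\hat\theta_j=\theta_j-iy_j$. Take $K$ large enough that $\hat\theta_j$ lies well inside it. We have
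$$\frac{\omega^2}{2h}=\frac{\omega_0^2}{2h}-\frac{4\omega_0(\theta-\theta_0)}h+O(h).$$
Lemma 1, equation (11) and Table II now give
$$\frac{F(\theta)}{\varsigma\kappa_1\kappa_2'\Omega_2}=e^{-4i\omega_0(\theta-\hat\theta_j)/h}-1+O(\varepsilon).\tag{26}$$
By Rouché's theorem, $F$ has exactly one zero within $Ch\varepsilon$ of $\hat\theta_j$, and this zero is simple. Both signs $\varsigma$ are allowed, and $\mathbf M$ is real. This proves Theorem 1(a).

Conversely, let $\varsigma e^{i\theta}$ be an eigenvalue with $\operatorname{Re}\theta\in I_{2\delta}$ and $|\operatorname{Im}\theta|\le Kh$. Center a sufficiently large disc at the $\theta_j$ nearest to $\operatorname{Re}\theta$. The period of the exponential in (26) is asymptotic to the spacing of the $\theta_j$. Hence $\theta$ is the zero near $\hat\theta_j$. This proves (b) for $\mathbf U$. For $\sqrt{2/L}\,\mathbf A$, it proves (b) for eigenvalues with $|\log|\mu||\le Kh$, where $K$ is any fixed number.

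### D. Moduli in the non-normalized case

Since $\|\mathbf{WU}v\|\ge\|v\|$, all eigenvalues satisfy $|\mu|\ge1$. Also,
$$\sum_\mu\log|\mu|=\log\det\mathbf W=\frac m2\log2 .$$
Each eigenvalue in (a) has $\log|\mu|=O(h)$. By Table II and the spacing of the $\theta_j$, their total contribution tends to
$$\frac{2m}\pi\int_{I_\delta}\log\frac1{\sin2\theta}\,d\theta .$$
As $\delta\to0$, this tends to $\frac m2\log2$, which is the entire sum. All the remaining terms are nonnegative. Therefore $\max|\mu|\to1$.

To finish (b), we must exclude zeros with $Kh\le-\operatorname{Im}\theta=o(1)$. If $\operatorname{Im}\theta<0$ and $0\ne v\in\mathcal N(\theta)$, then $\|\tilde v\|<\|v\|$. Consequently $(v_0,v_{n-1})$ determines $v$, and
$$\Theta(\theta):(v_0,v_{n-1})\mapsto(\tilde v_0,\tilde v_{n-1})$$
is a holomorphic contraction of $\mathbb C^2$. The function
$$Y(\theta)=\det\big(\operatorname{diag}(w,w')\Theta(\theta)-\mathbf I\big)$$
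vanishes at the eigenvalues, and $|Y|\le6$ in the lower half-plane.

At $\theta=\theta_0-iKh$ we have $|\Omega_1|=e^{-4K\omega_0}$. Compute $Y$ in the basis $c=(1,0),(0,1)$ of Lemma 5. This gives
$$Y=\frac{\kappa_1\kappa'_2+e_1}{\epsilon_0'P^+_{(1),0}P'^-_{(2),0}+e_2},\qquad |e_1|+|e_2|\le C_\delta e^{-16\delta K}+o(1),$$
where $C_\delta$ does not depend on $K$.

The main term of the numerator is bounded away from zero. Since $|Y|\le6$, so is that of the denominator. Thus, for large $K$ and $n$, the function $Y(\theta_0-iKh)$ is uniformly as close as we wish to a continuous nonvanishing function of $\theta_0\in I_\delta$. That function does not depend on $n$ or $K$.

Now use the Poisson integral for $Y$ in the half-plane $\operatorname{Im}\theta<-Kh$. At depth $o(1)$, the Poisson kernel concentrates at $\operatorname{Re}\theta$. Hence $Y\ne0$ when $\operatorname{Re}\theta\in I_{2\delta}$ and $Kh\le-\operatorname{Im}\theta=o(1)$. This completes (b).

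### E. The gap

Suppose that $\mathbf{WU}v=\mu v$, where $\mu=\varsigma e^{y+i\theta_0}$ and $\frac\pi4+\delta\le\theta_0\le\frac\pi2$. By Section V-D, $0\le y=o(1)$.

Construct vectors $x$ at the real angle $\theta_0$ from the pairs in Lemma 2 and their primed versions. They have bounded norms. By (22), identity (23) holds with the additional error
$$O(y\|v\|)=O(\sqrt y\,|\partial v|).$$
The pairs $P_{(3)}$ and $P'_{(3)}$ therefore give (24), as before. The pairs $P_{(0)}$ and $P'_{(0)}$, together with the boundary conditions, then give
$$\tilde v_0\,\overline{(\epsilon_0P_0^--wP_0^+)}=o(|\partial v|),\qquad\tilde v_{n-1}\,\overline{(P_0'^+-w'\epsilon_0'P_0'^-)}=o(|\partial v|).$$
By Lemma 2, $|\partial v|=o(|\partial v|)$. So $\partial v=0$ for large $n$, and $v=0$ by (24). This proves (c) and completes Theorem 1.

### F. Distribution and eigenvectors

By (a) and (b), the count in the Corollary equals $(\Phi(\vartheta_1)-\Phi(\vartheta_2))/(2\pi)+O(1)$. This is the stated formula. The eigenvalues in (a) number $n(1-8\delta/\pi)+O(\log n)$. Letting $\delta\to0$ gives the limiting distribution.

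For Theorem 2, use the solution of Section V-C. We have $\|x^{(2)}\|=O(\sqrt{\log n})$, so Lemma 5 gives
$$\|v/\kappa_2-x^{(1)}\|=O(\sqrt{\log n}).$$
By (19) and $t'_{n-1-k}=L-t_k$, the vector $x^{(1)}$ is within $O(n^{1/4})$ of $z$ evaluated at the exact zero $\theta$. Replacing $\theta$ by $\hat\theta_j$ costs $O(\varepsilon\sqrt n)=O(\sqrt{\log n})$. The similarity between $\mathbf{WU}$ and $\mathbf M$ changes one bounded entry.

Finally, $\|z\|\ge c\sqrt n$, because only the first chirp is present when $ht_k<\min(\omega_j,\pi-\omega_j)$. This proves Theorem 2. ∎

## VI. Conclusion

For large orders, the single phase function (1), with the corrections in Table II, locates all but a vanishing fraction of the eigenvalues of the eight non-symmetric DTT. The error is smaller than the eigenvalue spacing. The corresponding eigenvectors of the orthonormal transforms are asymptotically pairs of linear chirps, spread over a positive fraction of the samples. This gives explicit approximations to the spectral data that define the fractional DCT of [9].

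Individual eigenvalues in the narrow sectors around the directions $0$, $\pi$, $\pm\pi/4$ and $\pm3\pi/4$ are not determined here. There, an end of the chirp approaches an end of the signal, and a different local analysis is needed.
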